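# On Winning Sequences in Countable Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 2-player stochastic games with countably many states, where one player wants a Borel event to have probability $\ge c$ (or $>c$) and the other wants the opposite. It can happen that neither player has a winning strategy. The standard examples amount to a contest in naming the larger number. We show that in turn-based games every example is of this kind.

Call a sequence of strategies *winning* if each strategy of the opponent is beaten by all but finitely many of its members. In turn-based games, with any countable branching and any threshold, if a player has no winning strategy then the opponent has a winning sequence.

For concurrent games in which, at every state, at least one player has finitely many actions, we prove the same for the non-strict side: either the maximizer can enforce probability $\ge c$, or the minimizer has a winning sequence for $<c$. This statement becomes false if $\ge c$ and $<c$ are replaced by $>c$ and $\le c$, if both action sets may be infinite, or if events are replaced by bounded Borel payoffs.

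**Index Terms:** stochastic games, strong determinacy, infinite state space, larger-number game

## I. Introduction

**Stochastic games.** A maximizer $\Box$ and a minimizer $\Diamond$ play for infinitely many rounds on a countable state space. Their actions, together with chance, determine the next state. In *turn-based* games at most one player has a choice in each state, while in *concurrent* games they choose simultaneously. A *threshold objective* asks $\Box$ to make the probability of a Borel set $\mathcal E$ of plays $\ge c$, or $>c$.

**Weak and strong determinacy.** Turn-based games, and concurrent games with finite action sets, have a value [14, 12]. This decides the winner unless $c$ equals the value. A game is *strongly determined* if one of the players has a winning strategy, also in that case.

Strong determinacy holds for finitely branching turn-based reachability games [4], and for further classes of reachability games [5]. Gimbert and Horn [7] proved it for almost-sure tail objectives in finite turn-based games. Kiefer, Mayr, Shirmohammadi and Wojtczak [11] proved it for all almost-sure Borel objectives in countable turn-based games. Ashkenazi-Golan et al. [1, Theorem 5.4] recently proved the almost-sure case for concurrent games with finite action sets.

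For $c\in(0,1)$ it fails, both for infinitely branching reachability games [4] and for finitely branching Büchi games [11, Theorem 3].

**The larger-number game.** These two counterexamples work in the same way. Each player can come within $2^{-n}$ of the value, for an $n$ of their choice, and whoever chooses the larger $n$ wins. This is the larger-number game of Wald [16].

Must a failure of strong determinacy look like this? A strategy can involve infinitely many choices of precision, so there is no evident reason why one number should suffice to beat it. Nor is it evident that countably many counterstrategies suffice at all.

Hanneke, Livni and Moran [8] and Holzman [9] identified the larger-number game as the obstruction to the minimax theorem in classes of infinite win-lose matrix games. Their results concern the existence of a value and the presence of a triangular submatrix. Our games have a value, and we look for two sequences that defeat *all* strategies of the game.

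**Our contribution to turn-based games.** A *winning sequence* is a sequence of strategies, fixed in advance, such that each opposing strategy is beaten by all but finitely many members. We show that, for every Borel threshold objective in a countable turn-based game, if a player has no winning strategy then the opponent has a winning sequence (Theorem 3).

So there are exactly three possibilities: $\Box$ wins, $\Diamond$ wins, or both have winning sequences and these play the larger-number game against each other (Corollary 4). Unlike the results above, this places no restriction on the threshold, the event or the branching.

**Our contribution to concurrent games.** Our main technical result concerns concurrent games in which one of the two action sets is finite at each state. If $\Box$ cannot enforce probability $\ge c$, then $\Diamond$ has a winning sequence (Theorem 2). The case $c=1$ gives back almost-sure determinacy. Three counterexamples delimit the theorem; see Table I.

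| Games | $\Box$ cannot enforce $\ge c$ | $\Box$ cannot enforce $>c$ |
|---|---|---|
| Turn-based | yes (Thm. 3) | yes (Thm. 3) |
| Concurrent, one finite action set per state | yes (Thm. 2) | no (Thm. 9) |
| Concurrent, countable action sets | no (Thm. 10) | no (Thm. 9) |

*Table I. Must $\Diamond$ have a winning sequence? The entries are for Borel events, and the statements with the players exchanged follow by duality. For bounded Borel payoffs, the "yes" in the second row fails (Theorem 11).*

**Techniques.** We use Martin's auxiliary game [14], the reset strategies of [7] (see also [5, 11]), and transfinite removal as in [11]. Value-preserving subgames appear in [4, 5, 11]. For finite concurrent reachability games, Bordais, Bouyer and Le Roux [3] find the states with optimal strategies by an iterative removal based on locally optimal mixed actions.

What we add is a certificate for each removal, in the form of a sequence of $\Diamond$ strategies, and a way to merge transfinitely many certificates into one sequence. The merging uses weights of different orders of magnitude, in the spirit of lexicographic probabilities [2].

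## II. Preliminaries

Let $\mathcal D(X)$ be the set of probability distributions on a countable set $X$. A *game* has a countable set $S$ of states and an initial state. Each state $s$ has nonempty countable action sets $A(s)$ for $\Box$ and $B(s)$ for $\Diamond$, and successor distributions $p(s,a,b)\in\mathcal D(S)$.

The game is *semi-finite* if, for every $s$, at least one of $A(s)$ and $B(s)$ is finite. It is *turn-based* if each state is of one of three kinds:

- a $\Box$ state, where $B(s)$ is a singleton and the actions of $\Box$ determine the successor;
- a $\Diamond$ state, defined symmetrically;
- a random state, where both action sets are singletons.

These are the games of [11], with finite or infinite branching. They are semi-finite.

**Strategies.** A *history* is a sequence $h=s_0a_0b_0s_1\cdots s_n$ that starts in the initial state and uses transitions of positive probability. Its length is $|h|=n$. The histories form a countable tree with root $o=s_0$, and the children of $h$ have the form $habs$. We write $A(h)$, $B(h)$ and $p(h,a,b)$ for the data at the last state of $h$.

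A strategy $\sigma$ of $\Box$ maps each history $h$ to $\sigma(h)\in\mathcal D(A(h))$. Strategies $\pi$ of $\Diamond$ are defined likewise. Let $\Sigma$ and $\Pi$ be the two sets of strategies.

**Probability Measure and Events.** A *play* $w$ is an infinite branch of the tree, and $w|n$ is its prefix of length $n$. An *event* is a Borel set of plays. Strategies $\sigma,\pi$ induce a probability measure $\mathcal P^h_{\sigma,\pi}$ on the plays that extend $h$. We omit the superscript when $h=o$.

By Kuhn's theorem, strategies can be *mixed*. Given countably many $\pi_i$ and weights $\lambda_i\ge 0$ with sum 1, some $\pi$ satisfies $\mathcal P_{\sigma,\pi}=\sum_i\lambda_i\mathcal P_{\sigma,\pi_i}$ for all $\sigma$. The same holds for $\Box$.

For a bounded function $f$ on histories, put
$$f[h,a,b]=\sum_s p(h,a,b)(s)\,f(habs).$$
We extend all functions of actions linearly to distributions and to finitely supported weight vectors.

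**Objectives.** Fix an event $\mathcal E$, a number $c\in[0,1]$ and $\rhd\in\{\ge,>\}$. For the objective $(\mathcal E,\rhd c)$ we say that $\sigma$ *beats* $\pi$ if $\mathcal P_{\sigma,\pi}(\mathcal E)\rhd c$. Otherwise $\pi$ beats $\sigma$.

A strategy is *winning* if it beats all opposing strategies. A sequence of strategies of one player is *winning* if every opposing strategy is beaten by all but finitely many of its members.

Exchanging the players and complementing $\mathcal E$ turns each statement into its *dual*.

## III. Determinacy

### A. Winning Strategies and Winning Sequences

**Theorem 1** ([14, 12]; see also [6]). *In a semi-finite game with an event $\mathcal E$, every history $h$ has a value*
$$v(h)=\sup_\sigma\inf_\pi\mathcal P^h_{\sigma,\pi}(\mathcal E)=\inf_\pi\sup_\sigma\mathcal P^h_{\sigma,\pi}(\mathcal E).$$

Remark 1 below recalls the proof. A strategy is *$\varepsilon$-optimal at $h$* if it guarantees $v(h)$ up to an error $\varepsilon$, and *optimal* if $\varepsilon=0$. For $\varepsilon>0$ both players have such strategies.

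Our two main results are the following.

**Theorem 2.** *Consider a semi-finite game, an event $\mathcal E$ and $c\in[0,1]$. Exactly one of the following holds.*

1. *Some $\sigma$ satisfies $\mathcal P_{\sigma,\pi}(\mathcal E)\ge c$ for all $\pi$.*
2. *There are strategies $\pi_1,\pi_2,\ldots$ and numbers $\delta_n>0$ such that every $\sigma$ satisfies*
$$\mathcal P_{\sigma,\pi_n}(\mathcal E)\le c-\delta_n\quad\text{for all but finitely many }n,$$
*and $\mathcal P_{\sigma,\pi_n}(\mathcal E)\le c+1/n$ for all $n$.*

**Theorem 3.** *In a turn-based game with any objective $(\mathcal E,\rhd c)$, if a player has no winning strategy then the opponent has a winning sequence.*

For $c=1$, mix the $\pi_n$ of Theorem 2 with weights $2^{-n}$. The result keeps the probability below 1 against every $\sigma$, which is the almost-sure determinacy of [11, 1]. For $c<1$ mixing need not work, since $\Box$ may gain more against the first members than he loses against the later ones.

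**Example 1.** The following is the core of the counterexamples in [4, 11]. A fair coin is tossed. On heads, $\Box$ picks $i\in\mathbb N$ and the target is reached with probability $1-2^{-i}$. On tails, $\Diamond$ picks $j\in\mathbb N$ and the target is reached with probability $2^{-j}$.

The total probability is $\frac12+\frac12(2^{-j}-2^{-i})$. For the threshold $>\frac12$, the choice $i$ beats $j$ iff $i>j$. Moreover, every randomized choice of either player is beaten by all sufficiently large numbers.

The next corollary says that this example is typical.

**Corollary 4.** *Suppose that either*

- *the game is turn-based and neither player has a winning strategy for $(\mathcal E,\rhd c)$, or*
- *the game is semi-finite, $c=v(o)$, and neither player has an optimal strategy.*

*Then there are winning sequences $(\sigma_i)$ and $(\pi_j)$ for $(\mathcal E,\rhd c)$ such that $\sigma_i$ beats $\pi_j$ iff $i>j$.*

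*Proof.* Both players have winning sequences, by Theorem 3 or by Theorem 2 and its dual. Subsequences of winning sequences are winning. Select members in the order $\sigma_1,\pi_1,\sigma_2,\pi_2,\ldots$, each so late in its sequence that it beats all opposing strategies selected before. ∎

Theorem 2 also gives a compactness principle.

**Corollary 5.** *In a semi-finite game, suppose that for every countable $\Pi'\subseteq\Pi$ some $\sigma$ satisfies $\mathcal P_{\sigma,\pi}(\mathcal E)\ge c$ for all $\pi\in\Pi'$. Then some $\sigma$ satisfies this for all $\pi\in\Pi$.*

*Proof.* The hypothesis excludes item 2 of Theorem 2. ∎

By Example 1, finite sets $\Pi'$ would not suffice.

**Example 2.** Both players simultaneously choose H or T. If the choices differ, $\Box$ loses. After (T,T) he reaches the target. After (H,H) he enters a chain $\ell_1,\ell_2,\ldots$. At $\ell_i$ he may move on to $\ell_{i+1}$, or take a lottery that reaches the target with probability $1-2^{-i}$ and loses otherwise.

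Suppose that $\Box$ and $\Diamond$ play H with probabilities $x$ and $y$, and that $\Box$ succeeds from $\ell_1$ with probability $q$. Necessarily $q<1$. The target is reached with probability
$$xyq+(1-x)(1-y). \tag{1}$$
The value is $\frac12$, and $y=\frac12$ is optimal for $\Diamond$. This strategy holds $\Box$ strictly below $\frac12$ whenever $x>0$, but not when $x=0$.

The sequence $y_n=\frac12+2^{-n}$ is winning against the threshold $\ge\frac12$. Its main part removes the strategies with $x>0$, and the perturbation removes the rest. In general we will need transfinitely many such layers.

### B. Three Lemmas

The first lemma is a theorem of the alternative. We use the following separation result [15, Theorem 20.2]. If a nonempty polyhedron in $\mathbb R^d$ is disjoint from a nonempty convex set $C$, then they are separated by a hyperplane that does not contain $C$.

**Lemma 6.** *Let $A\ne\emptyset$, $B$ and $J$ be countable sets, where $A$ is finite or both $B$ and $J$ are finite. Let $m:A\times B\to\mathbb R$ and $\psi:A\times J\to\mathbb R$ be bounded. At least one of the following holds, where $z$ ranges over finitely supported vectors in $[0,\infty)^B$.*

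- **(a)** *Some $x\in\mathcal D(A)$ has $m(x,b)\ge0$ for all $b\in B$ and $\psi(x,j)\ge0$ for all $j\in J$.*
- **(b)** *Some $y\in\mathcal D(J)$ and $z$ satisfy $\psi(a,y)+m(a,z)\le0$ for all $a$.*
- **(c)** *Some $z$ satisfies $m(a,z)\le0$ for all $a$, with strict inequality for some $a$.*

*Proof.* Suppose (a) fails. If $A$ is finite then, by compactness of $\mathcal D(A)$, it already fails for finite subsets of $B$ and $J$. So we may assume that $B$ and $J$ are finite.

The convex set $\{(m(x,\cdot),\psi(x,\cdot))\mid x\in\mathcal D(A)\}$ misses the nonnegative orthant. Separation gives $(z,t)\ge0$ with $m(a,z)+\psi(a,t)\le0$ for all $a$, and with strict inequality for some $a$. If $t\neq0$, rescaling gives (b). If $t=0$, we have (c). ∎

A *restriction* of a game consists of a tree $T$ of histories with root $o$ and, for every $h\in T$, sets
$$\emptyset\ne A_h\subseteq A(h),\qquad B_h\subseteq B(h),\qquad \emptyset\ne X_h\subseteq\mathcal D(A_h).$$
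We require that the children of $h$ in $T$ are exactly the histories $habs$ with $a\in A_h$ and $b\in B_h$. The set $B_h$ may be empty.

The second lemma is Martin's argument [14], with the mixed actions of $\Box$ confined to $X_h$. It relies on Borel determinacy [13], [10, Theorem 20.5]: a deterministic perfect-information game with arbitrary sets of moves and a Borel winning set is determined.

**Lemma 7.** *Fix a restriction, a history $g\in T$ and $d\in(0,1]$. At least one of the following holds.*

**(I)** *There are a subtree $U\subseteq T$ with root $g$, all of whose infinite branches are in $\mathcal E$, and a function $f:U\to(0,1]$ with $f(g)=d$, with the following property. Put $f=0$ outside $U$. Then each $h\in U$ has some $x_h\in X_h$ with $f[h,x_h,b]\ge f(h)$ for all $b\in B_h$.*

**(II)** *For every $\eta>0$ there are a subtree $U\subseteq T$ with root $g$, none of whose infinite branches is in $\mathcal E$, and a function $f:U\to(0,1]$ with $f(g)=d$, with the following property. Put $f=1$ outside $U$, and $\eta_h=\eta\,2^{|g|-|h|-1}$. Then for all $h\in U$ and $x\in X_h$, some $b\in B_h$ has $f[h,x,b]<f(h)+\eta_h$.*

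Note that the $\eta_h$ sum to at most $\eta$ along any branch.

*Proof.* Two players, Prover and Refuter, play on positions $(h,d')$, starting from $(g,d)$.

- Prover chooses a function $\xi$ from the children of $h$ in $T$ to $[0,1]$, such that some $x\in X_h$ has $\xi[h,x,b]\ge d'$ for all $b\in B_h$. The constant function 1 is always legal.
- Refuter chooses a child $h'\in T$ with $\xi(h')>0$, and loses if there is none. The next position is $(h',\xi(h'))$.

Prover wins an infinite run iff the resulting play is in $\mathcal E$. The play depends continuously on the run, so this game is determined.

Suppose Prover has a winning strategy. Let $U$ consist of the histories that occur in runs consistent with it. Each $h\in U$ occurs in a unique position $(h,f(h))$, and (I) follows.

Suppose Refuter has a winning strategy, and fix $\eta$. We construct $U$ and $f$ recursively. To each $h\in U$ we attach a finite run that follows this strategy and ends in $(h,f(h))$.

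For a child $h'\in T$ of $h\in U$, let $\Xi(h')$ be the set of legal moves after this run that Refuter answers with $h'$. Let $u(h')=\inf\{\xi(h')\mid\xi\in\Xi(h')\}$, where $\inf\emptyset=1$. We put $h'$ into $U$ iff $\Xi(h')\ne\emptyset$. In that case we extend the run by some $\xi\in\Xi(h')$ with $\xi(h')\le u(h')+\eta_h/2$, and set $f(h')=\xi(h')$. No infinite branch of $U$ is in $\mathcal E$, because Refuter's strategy is winning.

Assume that some $x\in X_h$ has $f[h,x,b]\ge f(h)+\eta_h$ for all $b\in B_h$. The function $\xi=\max(u-\eta_h/2,\,0)$ is at least $f-\eta_h$ on the children of $h$ in $T$, so it is a legal move. Refuter answers it with some $h'$ such that $\xi(h')>0$. Then $u(h')\le\xi(h')=u(h')-\eta_h/2$, a contradiction. This proves (II). ∎

**Remark 1.** Theorem 1 follows by taking the restriction that restricts nothing. In case (I), playing $x_h$ makes $f$ a submartingale until $U$ is left, so $\Box$ guarantees $d$. In case (II), apply Lemma 6 with $B=\emptyset$ and $J=B(h)$. It gives $y_h$ with $f[h,a,y_h]\le f(h)+\eta_h$ for all $a$. Playing $y_h$ bounds the probability of leaving $U$, and hence of $\mathcal E$, by $d+\eta$.

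The third lemma is a reset argument, as in [7, 5, 11].

**Lemma 8.** *Fix a restriction of a semi-finite game. Suppose that (I) holds for every $g\in T$ with $v(g)>0$ and $d=v(g)/2$. Then one can choose $\hat\sigma(h)\in X_h$ for all $h\in T$ so that, against every $\pi$, almost every play $w$ that stays in $T$ satisfies*
$$w\in\mathcal E\quad\text{or}\quad\liminf_n v(w|n)=0.$$

*Proof.* The strategy works in phases, the first of which starts at $o$. A phase that starts at $g$ with $v(g)=0$ lasts one step and uses any element of $X_g$. A phase that starts at $g$ with $v(g)>0$ takes $U$, $f$ and $x_h$ from (I), and plays $x_h$ while in $U$. A new phase starts when the play enters $T\setminus U$.

Consider a phase of the second kind. Follow $f$ along the play, freezing it at 0 if a new phase starts, and at 1 if $\Diamond$ plays outside $B_h$. This is a submartingale in $[0,1]$ that starts at $v(g)/2$. So the conditional probability of a further phase is at most $1-v(g)/2$.

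Hence, for each $\delta>0$, almost surely only finitely many phases start at histories of value $\ge\delta$. Thus almost every play with infinitely many phases has $\liminf_n v(w|n)=0$. A play that stays in $T$ and has finitely many phases is a branch of the last tree $U$, so it is in $\mathcal E$. ∎

### C. Concurrent Games

*Proof of Theorem 2.* The two items exclude each other. If $v(o)>c$ then item 1 holds. If $v(o)<c$ then item 2 holds with a constant sequence. So let $c=v(o)$.

Let $r_\sigma(h)$ be the product of the probabilities that $\sigma$ gives to the actions of $\Box$ along $h$. Define the *gain* of $\pi$ at $h$ as the following function on $\Sigma$:
$$G_{h,\pi}(\sigma)=r_\sigma(h)\,\bigl(v(h)-\mathcal P^h_{\sigma,\pi}(\mathcal E)\bigr).$$
Let $\mathcal C=\{\lambda G_{o,\pi}\mid\lambda\ge0,\ \pi\in\Pi\}$. Its elements are bounded functions. It is closed under addition, because strategies can be mixed.

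For a set $Z$ of histories, let $\Sigma_Z$ be the set of strategies $\sigma$ with $r_\sigma(h)=0$ for all $h\in Z$. We need two notions.

A function $\phi:\Sigma\to\mathbb R$ is *$Z$-enforceable* if for every $\varepsilon>0$ some $\gamma\in\mathcal C$ satisfies $\gamma\ge\phi-\varepsilon$ on $\Sigma_Z$. Finite nonnegative combinations of $Z$-enforceable functions are $Z$-enforceable. Moreover, $\phi$ is $Z$-enforceable if for every $\varepsilon>0$ some $Z$-enforceable function is $\ge\phi-\varepsilon$ on $\Sigma_Z$.

A history $h$ is *$Z$-removable* if there are $Z$-enforceable functions $\phi_1,\phi_2,\ldots$ such that, for all $\sigma\in\Sigma_Z$:

- if $r_\sigma(h)=0$, then $\phi_k(\sigma)\ge0$ for all $k$;
- if $r_\sigma(h)>0$, then $\liminf_k\phi_k(\sigma)>0$.

We now remove histories one at a time. For an ordinal $\alpha$, let $Z_\alpha=\{e_{\alpha'}\mid\alpha'<\alpha\}$. If some history outside $Z_\alpha$ is $Z_\alpha$-removable, let $e_\alpha$ be such a history. As there are only countably many histories, the process stops at a countable ordinal $\beta$. Put $Z=Z_\beta$.

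We show that item 2 holds if $\Sigma_Z=\emptyset$, and that item 1 holds otherwise.

**Sequence $(\pi_n)$.** Suppose $\Sigma_Z=\emptyset$. Let $(\phi^\alpha_k)_k$ witness that $e_\alpha$ is $Z_\alpha$-removable. Choose nonempty finite sets $I_1\subseteq I_2\subseteq\cdots$ whose union is $\{\alpha\mid\alpha<\beta\}$.

Fix $n$. We choose $\gamma^\alpha_n\in\mathcal C$ for $\alpha\in I_n$, starting with the *largest* $\alpha$ and going down. Put
$$M^\alpha_n=1+\sum_{\alpha'\in I_n,\ \alpha'>\alpha}\ \sup_\Sigma|\gamma^{\alpha'}_n|,$$
and choose $\gamma_n^\alpha$ so that
$$\gamma^\alpha_n\ \ge\ nM^\alpha_n\,\phi^\alpha_n-1/|I_n|\qquad\text{on }\Sigma_{Z_\alpha}.$$
Let $K_n=1+\sum_{\alpha\in I_n}\sup_\Sigma|\gamma_n^\alpha|$, and let $\tau_n\in\Pi$ be $1/(nK_n)$-optimal at $o$. Then $nK_nG_{o,\tau_n}\ge-1$. By mixing, we can write
$$nK_n\,G_{o,\tau_n}+\sum_{\alpha\in I_n}\gamma_n^\alpha\ =\ \lambda_nG_{o,\pi_n}$$
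for a strategy $\pi_n$ and some $\lambda_n\ge nK_n$. The left side is at least $-K_n$ on all of $\Sigma$. Hence $\mathcal P_{\sigma,\pi_n}(\mathcal E)\le c+1/n$ for all $\sigma$.

Now fix $\sigma$. Since $\Sigma_Z=\emptyset$, there is a least $\alpha$ with $r_\sigma(e_\alpha)>0$. Then $\sigma\in\Sigma_{Z_{\alpha'}}$ for all $\alpha'\le\alpha$. Let $n$ be so large that $\alpha\in I_n$.

For $\alpha'<\alpha$ we have $\phi_n^{\alpha'}(\sigma)\ge0$. So the terms with $\alpha'\le\alpha$ contribute at least $nM_n^\alpha\phi_n^\alpha(\sigma)-1$. The terms with $\alpha'>\alpha$ contribute at least $1-M^\alpha_n$. Therefore
$$\lambda_nG_{o,\pi_n}(\sigma)\ \ge\ M_n^\alpha\bigl(n\phi_n^\alpha(\sigma)-1\bigr)-1.$$
The right side tends to infinity, as $M_n^\alpha\ge1$ and $\liminf_n\phi_n^\alpha(\sigma)>0$. So item 2 holds with $\delta_n=1/\lambda_n$.

**The remaining game.** Suppose from now on that $\Sigma_Z\neq\emptyset$. The words enforceable and removable refer to $Z$. Call $h$ *live* if $r_\sigma(h)>0$ for some $\sigma\in\Sigma_Z$. The root is live. A live history is outside $Z$, so

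$$\text{no live history is removable.}\tag{2}$$

Put $m_h(a,b)=v[h,a,b]-v(h)$. For live $h$, define
$$
\begin{aligned}
A_h&=\{a\mid r_\sigma(h)\,\sigma(h)(a)>0\text{ for some }\sigma\in\Sigma_Z\},\\
F_h&=\{x\in\mathcal D(A_h)\mid m_h(x,b)\ge0\text{ for all }b\in B(h)\},\\
B_h&=\{b\in B(h)\mid m_h(x,b)=0\text{ for all }x\in F_h\},\\
X_h&=\{x\in F_h\mid m_h(x,b)>0\text{ for all }b\in B(h)\setminus B_h\}.
\end{aligned}
$$
The set $A_h$ is nonempty, and every child $habs$ with $a\in A_h$ is live. If $\sigma\in\Sigma_Z$ and $r_\sigma(h)>0$, then $\sigma(h)\in\mathcal D(A_h)$.

Let $T$ be the tree generated from $o$ by actions in $A_h$ and $B_h$. All its histories are live. For finitely supported $z\ge0$ on $B(h)$, put
$$L_{h,z}(\sigma)=-r_\sigma(h)\,m_h(\sigma(h),z).$$
We write $L_{h,b}$ when $z$ is the unit vector at $b$. Below we apply Lemma 6 with $A=A_h$, $B=B(h)$ and $m=m_h$, and with $J$ either a singleton or a subset of $B(h)$. Semi-finiteness ensures that its hypothesis holds.

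**Claim 1.** *For every $h\in T$:*

1. *all $G_{h,\pi}$ are enforceable;*
2. *all $L_{h,z}$ are enforceable;*
3. *alternative (c) of Lemma 6 fails at $h$, and $X_h\ne\emptyset$.*

Part 1 holds at the root by definition. We show that part 1 at $h$ implies parts 2 and 3 at $h$, and part 1 at the children of $h$ in $T$.

*Part 2.* Let $\pi$ play $b$ at $h$ and then play $\varepsilon$-optimally from each child. Then $G_{h,\pi}\ge L_{h,b}-\varepsilon$. So each $L_{h,b}$ is enforceable, and hence so is each $L_{h,z}$.

*Part 3.* Suppose (c) holds for $z$, with strict inequality at $a\in A_h$. On $\Sigma_Z$ the function $L_{h,z}$ is nonnegative, and it is positive whenever $r_\sigma(h)\sigma(h)(a)>0$. So the constant sequence $\phi_k=L_{h,z}$ makes every child $habs$ removable. This contradicts (2).

Lemma 6 with $J=\emptyset$ now gives $F_h\ne\emptyset$. For each $b\notin B_h$, choose $x^b\in F_h$ with $m_h(x^b,b)>0$. A countable convex combination of these with positive weights lies in $X_h$. If there is no such $b$, then $X_h=F_h$.

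*Part 1 at a child.* Let $h'=habs$ with $a\in A_h$ and $b\in B_h$. Apply Lemma 6 with a singleton $J$ and $\psi=m_h(\cdot,b)-\varepsilon$. Alternative (a) fails because $b\in B_h$, and (c) fails by part 3. So (b) gives $z$ with $L_{h,z}\ge-L_{h,b}-\varepsilon$ on $\Sigma_Z$. Hence $-L_{h,b}$ is enforceable as well.

Given $\pi'$, let $\pi$ play $b$ at $h$, follow $\pi'$ from $h'$, and play $\varepsilon$-optimally from all other children. Since $r_\sigma(h')=r_\sigma(h)\sigma(h)(a)$, we get
$$G_{h,\pi}-L_{h,b}\ \ge\ p(h,a,b)(s)\cdot G_{h',\pi'}-\varepsilon.$$
The left side is enforceable and $p(h,a,b)(s)>0$. So $G_{h',\pi'}$ is enforceable. This proves Claim 1.

In particular, $T$ with the sets $A_h$, $B_h$, $X_h$ is a restriction.

**Claim 2.** *Alternative (I) of Lemma 7 holds for every $g\in T$ with $v(g)>0$ and $d=v(g)/2$.*

Suppose not. Take $U$ and $f$ from (II) with $\eta=v(g)/8$. We show that $g$ is removable, contrary to (2).

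Let $h\in U$. No $x\in F_h$ has $f[h,x,b]\ge f(h)+2\eta_h$ for all $b\in B_h$. Otherwise, for any $x^\circ\in X_h$, the element $(1-\eta_h)x+\eta_hx^\circ$ of $X_h$ would violate (II). Apply Lemma 6 with $J=B_h$ and $\psi(a,b)=f[h,a,b]-f(h)-2\eta_h$. Alternatives (a) and (c) fail, so there are $y_h\in\mathcal D(B_h)$ and $z_h$ with
$$f[h,a,y_h]+m_h(a,z_h)\ \le\ f(h)+2\eta_h\qquad\text{for all }a\in A_h.\tag{3}$$

Let $\tau\in\Pi$ play $y_h$ at every $h\in U$. Let $\kappa(h)$ be the product of the probabilities of the moves of $\tau$ and of chance between $g$ and $h$. Choose finite subtrees $U_1\subseteq U_2\subseteq\cdots$ with root $g$ and union $U$. By Claim 1, the functions
$$\phi_k=G_{g,\tau}+\sum_{h\in U_k}\kappa(h)\,L_{h,z_h}$$
are enforceable. They vanish at every $\sigma$ with $r_\sigma(g)=0$.

Let $\sigma\in\Sigma_Z$ with $r_\sigma(g)>0$, and work under $\mathcal P^g_{\sigma,\tau}$. The probability of reaching $h\in U$ is $q(h)=\kappa(h)r_\sigma(h)/r_\sigma(g)$. Let $Y_k$ be the value of $f$ at the first history from $g$ onwards that lies outside $U_k$. Telescoping and (3) give
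$$
\begin{aligned}
\mathbb E\,Y_k&=f(g)+\sum_{h\in U_k}q(h)\bigl(f[h,\sigma(h),y_h]-f(h)\bigr)\\
&\le\frac{v(g)}2+2\eta-\sum_{h\in U_k}q(h)\,m_h(\sigma(h),z_h).
\end{aligned}
$$
Consequently,
$$\frac{\phi_k(\sigma)}{r_\sigma(g)}\ \ge\ \frac{v(g)}4+\mathbb E\,Y_k-\mathcal P^g_{\sigma,\tau}(\mathcal E).$$
Every play in $\mathcal E$ leaves $U$, so on such a play $Y_k=1$ for all large $k$. Since $Y_k\ge0$, Fatou's lemma gives $\liminf_k\mathbb E\,Y_k\ge\mathcal P^g_{\sigma,\tau}(\mathcal E)$. Hence $\liminf_k\phi_k(\sigma)>0$, and $g$ is removable. This proves Claim 2.

**Strategy $\hat\sigma$.** On $T$, let $\hat\sigma$ be given by Lemma 8. The play can leave $T$ only when $\Diamond$ plays some $b\notin B_h$ at some $h\in T$. In that case $\varepsilon=m_h(\hat\sigma(h),b)$ is positive, because $\hat\sigma(h)\in X_h$. From the resulting child $h'$, let $\hat\sigma$ play $\varepsilon$-optimally.

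Fix $\pi$. Put $V_n=v(w|n)$ while the play is in $T$. After an exit as above, keep $V_n$ constant at $v(h')-\varepsilon$. Given $h\in T$ and any action of $\Diamond$, the expected next value of this process is $v(h)$. So $(V_n)$ is a bounded martingale, and its limit satisfies $\mathbb E\,V_\infty=v(o)$.

Given an exit history, the probability of $\mathcal E$ is at least $V_\infty$. On almost all plays that stay in $T$, Lemma 8 gives $\mathbf 1_{\mathcal E}\ge V_\infty$. Therefore $\mathcal P_{\hat\sigma,\pi}(\mathcal E)\ge v(o)=c$, which is item 1. ∎

### D. Turn-Based Games

*Proof of Theorem 3.* By duality it suffices to treat $(\mathcal E,\ge c)$. If $\Box$ has no winning strategy, Theorem 2 applies. So suppose that $\Diamond$ has no winning strategy. We construct a winning sequence for $\Box$.

If $\Diamond$ cannot even enforce probability $\le c$, the dual of Theorem 2 provides the sequence. So assume that she can. Then $v(o)=c$.

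Call a strategy of $\Diamond$ *strict at $h$* if it keeps the probability of $\mathcal E$ from $h$ below $v(h)$ against every $\sigma$. Call $h$ *tied* if $\Diamond$ has an optimal strategy at $h$ but no strict one. The root is tied.

A child $h'$ of a tied history $h$ is *kept* if $h$ is random, or if $h'$ is tied and $v(h')=v(h)$. Recall that $v(h)$ is the supremum, infimum or average of the values of the children, according to the owner of $h$. For tied $h$ we have three facts.

1. *If $h$ is random, all its children are tied.* An optimal strategy at $h$ must be optimal at every child. A strict strategy at one child, combined with optimal ones at the others, would be strict at $h$.

2. *If $h$ belongs to $\Box$, then from each child $h'$ that is not kept, $\Diamond$ can enforce probability $<v(h)$.* This is clear if $v(h')<v(h)$. Otherwise her optimal strategy at $h$ is optimal at $h'$, and $h'$ is not tied, so she has a strict strategy there. In particular some child is kept, since she has no strict strategy at $h$.

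3. *If $h$ belongs to $\Diamond$, then from each child $h'$ that is not kept, she cannot enforce probability $\le v(h)$.* Otherwise $v(h')=v(h)$ and she has an optimal strategy at $h'$. As $h'$ is not tied, she would have a strict strategy at $h'$, and hence at $h$.

Let $T$ be the tree generated from $o$ by kept children. All its histories are tied. Let $A_h$ and $B_h$ consist of the actions that lead to kept children, always including the single action of a player who does not own $h$. With $X_h=\mathcal D(A_h)$, this is a restriction. Every step within $T$ preserves $v$ in expectation.

**Alternative (II) is impossible.** Suppose (II) holds for some $g\in T$ with $v(g)>0$ and $d=v(g)/2$. Take $U$ and $f$ for $\eta=v(g)/4$. We construct a strategy $\tau$ that is strict at $g$, which is a contradiction.

At each $\Diamond$ history $h\in U$, let $\tau$ choose a kept child $h'$ with $f(h')<f(h)+\eta_h$. When the play leaves $U$ by a step from $h$ to $h'$, there are two cases.

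- If $h'$ is kept, $\tau$ switches to an optimal strategy at $h'$. Put $W=v(h')$.
- Otherwise $h$ belongs to $\Box$, and $\tau$ switches to the strategy from fact 2. Put $W=v(h)$.

Put $W=0$ on plays that never leave $U$. These plays are not in $\mathcal E$.

Fix $\sigma$. The values along the play, frozen at $W$ on leaving $U$, form a nonnegative bounded martingale. Hence
$$\mathcal P^g_{\sigma,\tau}(\mathcal E)\le\mathbb E\,W\le v(g).$$
If the second case has positive probability, the first inequality is strict. Otherwise, by (II), each step from $h\in U$ increases $f$ by at most $\eta_h$ in expectation. Since $f=1$ outside $U$, the probability of leaving $U$ is then at most $d+\eta<v(g)$. Either way $\mathcal P^g_{\sigma,\tau}(\mathcal E)<v(g)$, so $\tau$ is strict.

**Sequence $(\sigma_n)$.** By Lemmas 7 and 8 we obtain $\hat\sigma$ on $T$. Under $\hat\sigma$, only $\Diamond$ can leave $T$. List the histories at which she can do so as $e_1,e_2,\ldots$; these are the children of $\Diamond$ histories in $T$ that are not kept. Let $c_j$ be the value of the parent of $e_j$.

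By fact 3, the dual of Theorem 2 applies to the game from $e_j$ with threshold $c_j$. It gives strategies $\sigma^j_k$ and numbers $\delta^j_k>0$ such that, for every $\pi$,
$$\mathcal P^{e_j}_{\sigma^j_k,\pi}(\mathcal E)\ \ge\ \begin{cases}c_j-1/k&\text{for all }k,\\ c_j+\delta^j_k&\text{for all large }k.\end{cases}$$
Given $n$, choose $k_1,k_2,\ldots\ge n$ recursively so that $1/k_j\le\delta^i_{k_i}/n$ whenever $i<j$. Let $\sigma_n$ follow $\hat\sigma$ on $T$ and $\sigma^j_{k_j}$ from $e_j$.

Fix $\pi$. Let $q_j$ be the probability of reaching $e_j$, and let $q$ be the probability of staying in $T$ and satisfying $\mathcal E$. Neither depends on $n$. The values along the play, frozen at $c_j$ on reaching $e_j$, form a bounded martingale. With Lemma 8 this gives $q+\sum_jq_jc_j\ge c$.

If all $q_j$ are zero, every $\sigma_n$ beats $\pi$. Otherwise let $i$ be least with $q_i>0$. As $k_i\ge n$, for all large $n$ we have
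$$\mathcal P_{\sigma_n,\pi}(\mathcal E)\ \ge\ c+q_i\,\delta^i_{k_i}-\sum_{j>i}\frac{q_j}{k_j}\ \ge\ c+\delta^i_{k_i}\Bigl(q_i-\frac1n\Bigr)\ >\ c.$$
So $(\sigma_n)$ is a winning sequence. ∎

## IV. Games Without Winning Sequences

### A. Strict Inequalities

Theorem 3 does not extend to concurrent games.

**Theorem 9.** *There is a concurrent reachability game with finite action sets in which, for the threshold $\ge\frac12$, player $\Diamond$ has no winning strategy and player $\Box$ has no winning sequence.*

*Proof.* Take Example 2 and consider (1). If $y\le\frac12$, then $\Box$ obtains at least $\frac12$ with $x=0$. If $y>\frac12$, he does so with $x=1$ and $q$ close to 1. So $\Diamond$ has no winning strategy.

Late members of a winning sequence for $\Box$ would beat both $y=0$ and $y=1$. This requires $1-x\ge\frac12$ and $xq\ge\frac12$, which is impossible as $q<1$. ∎

The dual of this game gives the two negative entries in the last column of Table I.

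### B. Infinite Action Sets

Theorem 2 needs semi-finiteness, even if values are assumed to exist.

**Theorem 10.** *There is a concurrent co-Büchi game with countable action sets in which every history has a value and $\Box$ has no almost-surely winning strategy, but every countable set of $\Diamond$ strategies is beaten almost surely by a single $\sigma$.*

*Proof.* The states are *good* (initial), *bad*, and two sinks *win* and *lose*. The event is that *bad* and *lose* are visited only finitely often.

Outside the sinks, $\Diamond$ names a number $j$. Simultaneously, $\Box$ either names a number $i$ or takes lottery $i$, for some $i\in\mathbb N$. Lottery $i$ leads to *win* with probability $1-2^{-i}$, and to *lose* otherwise. If he names $i$, the next state is *good* if $i\ge j$, and *bad* otherwise. Thanks to the lotteries, every history has value 1, except those in *lose*, which have value 0.

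Given $\sigma$, let $\Diamond$ always name a $j$ so large that $\sigma$ names a number $\ge j$ with probability at most $\frac12$. If a lottery is taken with positive probability, then $\Box$ loses with positive probability. Otherwise *bad* is almost surely visited infinitely often.

Given $\pi_1,\pi_2,\ldots$, let $\Box$ name in round $n$ a number that each of $\pi_1,\ldots,\pi_n$ exceeds with probability at most $2^{-n}$ at the current history. By the Borel–Cantelli lemma he wins almost surely against every $\pi_k$. ∎

### C. Real-Valued Payoffs

Weak determinacy holds for all bounded Borel payoffs [12]. Theorem 2 does not.

**Theorem 11.** *There is a one-state concurrent game with finite action sets and a bounded Borel payoff $R$ such that:*

- *the value is 0, and $\Box$ has no optimal strategy;*
- *there is no sequence $(\pi_k)$ such that every $\sigma$ has $\mathbb E_{\sigma,\pi_k}R<0$ for all large $k$.*

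*Proof.* In round $n\ge1$, player $\Box$ chooses a bit $\omega_n$ and whether to stop. Player $\Diamond$ chooses a stake $\theta_n\in\{1,-1/n\}$. Let $t\le\infty$ be the first round in which $\Box$ stops.

Put $\rho(\omega)=1/(N+1)$ if $\omega$ contains $N<\infty$ ones, and $\rho(\omega)=1$ otherwise. Let $P$ be the event that $t=\infty$ and $\theta_n=1$ for all but finitely many $n$. The payoff is
$$R=\sum_{n\in\mathbb N,\ 1\le n\le t}\theta_n\bigl(\mathbf 1_{t=n}-2^{-n}\bigr)\ -\ \rho(\omega)\,\mathbf 1_P .$$
Call $\sigma$ *fair* if it stops with probability $2^{-n}$ at every history of round $n$ that it can reach without having stopped. Under a fair strategy each summand has mean zero. Also, $t$ then has a fixed law $\nu$, with $\nu_j>0$ for all $1\le j\le\infty$.

**The value.** A fair strategy that plays exactly $N$ ones guarantees $-1/(N+1)$. Let $\pi^\circ$ choose $\theta_n=1$ with probability $1/(n+1)$, independently in each round. Then every stake has mean zero, so $\pi^\circ$ guarantees at most 0. Thus the value is 0.

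An optimal $\sigma$ must be fair. Otherwise $\Diamond$ modifies $\pi^\circ$ at one history where fairness fails, choosing the stake of the appropriate sign. But a fair $\sigma$ has negative payoff against the constant stake 1, since $\nu_\infty>0$ and $\rho>0$. So $\Box$ has no optimal strategy.

**No sequence.** Suppose $(\pi_k)$ is a sequence as in the statement. Let $R_k(\omega,j)$ be the expected payoff against $\pi_k$ when $\Box$ plays the fixed bits $\omega$ and stops in round $j\le\infty$. For finite $j$, it depends only on the first $j$ bits.

Under the strategy $(\omega,\infty)$ and $\pi_k$, let $w_k(\omega)$ be the probability of $P$, and let $\bar\theta_n$ be the mean of $\theta_n$. Put $C_k(\omega)=-\sum_n2^{-n}\bar\theta_n$. Then
$$R_k(\omega,\infty)=C_k(\omega)-\rho(\omega)w_k(\omega),\tag{4}$$
$$\sum_{j<\infty}\nu_jR_k(\omega,j)+\nu_\infty C_k(\omega)=0,\tag{5}$$
$$\liminf_{j\to\infty}R_k(\omega,j)\ \ge\ C_k(\omega)+w_k(\omega).\tag{6}$$
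Equation (5) says that the summands of $R$ have mean zero under a fair strategy. Inequality (6) follows from Fatou's lemma, because $R_k(\omega,j)=\bar\theta_j-\sum_{n\le j}2^{-n}\bar\theta_n$ and $\theta_j\ge\mathbf 1_{\theta_j=1}-1/j$.

Let $Q$ be the countable set of pairs $(\omega,j)$ with $j<\infty$ and finitely many ones in $\omega$. Put $s_k=\max(0,\sup_QR_k)$. By mixing, each $\mu\in\mathcal D(Q)$ is a strategy of $\Box$. So the closed sets
$$\{\mu\mid R_k(\mu)\le0\text{ for all }k\ge n\},\qquad n\in\mathbb N,$$
cover $\mathcal D(Q)$, which is complete in the $\ell^1$ metric.

By Baire's theorem one of these sets has nonempty interior. Hence, for some finitely supported $\mu$ and some $\varepsilon\in(0,1)$, it contains $\mu$ and $(1-\varepsilon)\mu+\varepsilon\mu'$ for every $\mu'\in\mathcal D(Q)$. It follows that $R_k(\mu)\le-\varepsilon s_k$ for all large $k$. So some $(\omega^\circ,j^\circ)$ in the support of $\mu$ satisfies
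$$R_k(\omega^\circ,j^\circ)\le-\varepsilon s_k\quad\text{for infinitely many }k.\tag{7}$$

Put $\zeta=\varepsilon\nu_{j^\circ}/2$. Choose $\omega$ with finitely many ones that agrees with $\omega^\circ$ on the first $j^\circ$ bits and has $\rho(\omega)\le\zeta$. Choose $N\ge j^\circ$ with $\sum_{N<j<\infty}\nu_j\le\zeta$. Finally, take $k$ as in (7), so large that $R_k(\omega,j)<0$ for all $j\le N$ and for $j=\infty$. Then
$$\sum_{j<\infty}\nu_jR_k(\omega,j)\ \le\ -2\zeta s_k+\zeta s_k\ =\ -\zeta s_k.$$
By (5), $C_k(\omega)\ge\zeta s_k\ge0$. By (6), $s_k\ge w_k(\omega)$. So (4) gives $R_k(\omega,\infty)\ge\zeta s_k-\zeta s_k=0$, contradicting the choice of $k$. ∎

## V. Conclusions and Open Problems

In countable turn-based games with Borel threshold objectives, strong determinacy can fail in only one way. Both players have winning sequences, and each can beat any given opposing strategy by going far enough along their own sequence (Corollary 4). In semi-finite concurrent games, whenever a player cannot enforce a non-strict threshold, a single sequence of opposing strategies witnesses this (Theorem 2).

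Two questions remain open. First, Theorem 9 shows that in concurrent games a player may fail to enforce a strict threshold although the opponent has no winning sequence. We do not have a characterization of the games where this happens.

Second, the strategies constructed here are history dependent and randomized. For which $\omega$-regular objectives can the members of a winning sequence be chosen with finite memory, or memoryless deterministic?
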